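# Sufficient Statistics from a Few Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistics for simulation-based inference are often learned by regressing functions of the parameter on simulated data. We determine how many such targets are needed to retain the whole posterior. For targets drawn from a Gaussian process, the threshold for exact sufficiency is the dimension of the law of the posterior, in every model. We then allow an arbitrary regression algorithm with mean squared error $\xi^2$. If a regular $k$-dimensional sufficient statistic exists, $k+2$ separately fitted targets lose only $\tilde O(\xi^2)$ nats of information. If the targets are fitted jointly, $2k+1$ are necessary and sufficient for this rate. Neither threshold can be improved, even by targets tailored to the model. The guarantees extend to approximate sufficiency and to nearest-neighbor approximate Bayesian computation.

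## 1 Introduction

Simulation-based inference is the standard approach to Bayesian models whose likelihood cannot be evaluated. It usually starts by compressing the data $X$ into a summary, which should be low-dimensional and nearly sufficient for the parameter $\theta$ [1]. A popular construction picks *targets* $f_1,\dots,f_m$ and estimates

$$S(X)=\big(\mathbb E[f_1(\theta)\mid X],\dots,\mathbb E[f_m(\theta)\mid X]\big) \tag{1}$$

by least squares on simulated pairs $(\theta,X)$.

Fearnhead and Prangle [2] introduced this approach with the coordinates of $\theta$ as targets, and justified it for point estimation. It works with any regression method, including neural networks [3]. However, the posterior mean can discard all the information in the data. The known general remedies use many targets: $|\Theta|-1$ for a finite parameter space $\Theta$ [4], and a growing basis otherwise [3]. Chen et al. [5] therefore replace regression with mutual information maximization, and choose the dimension heuristically. This leaves a basic question open: *how many regression targets are needed for sufficiency, and how much information is lost when they are fitted inexactly?*

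We answer the question using random targets. Suppose the model has an unknown, regular sufficient statistic of dimension $k\ge2$, and each target is fitted with mean squared error $\xi^2$. Up to logarithmic factors, the worst-case information loss $I(\theta;X\mid\hat S)$ of the fitted summary $\hat S$ is as follows.

| Number of targets | Separate fits | Joint fit |
|---|---|---|
| $m\le k$ | $1$ | $1$ |
| $m=k+1$ | $\xi$ | $\xi^{2/3}$ |
| $k+2\le m\le 2k$ | $\xi^2$ | $\xi^{2(m-k)/(m-k+2)}$ |
| $m\ge 2k+1$ | $\xi^2$ | $\xi^2$ |

The upper bounds use targets that do not depend on the model. The lower bounds hold for all targets. The exponents do not depend on the dimension of $\theta$ or $X$, so learning a sufficient statistic is possible at the rate of scalar regression.

The counts $k+1$ and $2k+1$ have counterparts in embedding theory, which we discuss in Section 6. Our main contributions are the rates, their optimality over all targets, and the threshold $k+2$. The last is the most delicate. With so few targets the map from posteriors to summaries need not be injective, and the regression errors depend on the same random targets that define the map.

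Section 2 gives the setup, and Section 3 treats exact regression. Section 4 contains the main results, which Section 5 applies to approximate Bayesian computation (ABC). Section 6 reviews related work.

## 2 Notations and Setup

**Notations.** For a finite signed measure $\sigma$, write $\sigma f=\int f\,d\sigma$, and let $\|\sigma\|_1$ be its total variation norm. The Euclidean norm is $|\cdot|$, and $B(u,r)$ is a closed ball. The Rényi divergence is $D_{1+a}(Q\|R)=a^{-1}\log\mathbb E_Q(dQ/dR)^a$. Constants $c,C$ may change between lines.

**Problem Setup.** The pair $(\theta,X)$ takes values in a product of Polish spaces. For a statistic $Z$ of $X$, let $\pi_Z$ be the conditional law of $\theta$ given $Z$. The *information loss* of $Z$ is

$$\mathcal L(Z)=\mathbb E\,\mathrm{KL}(\pi_X\|\pi_Z)=I(\theta;X\mid Z).$$

We call $Z$ *sufficient* if $\mathcal L(Z)=0$. The loss of a learned statistic is evaluated on a fresh pair $(\theta,X)$, with the targets and training data held fixed.

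**Assumption 2.1 (random targets).** The measurable functions $\varphi_1,\varphi_2,\dots$ on $\Theta$ satisfy $\sum_i\|\varphi_i\|_\infty\le1$, and no nonzero finite signed measure annihilates all of them. The targets are $f_j=\sum_i\gamma_{ji}\varphi_i$, with independent standard normal $\gamma_{ji}$.

Such functions always exist: take scaled indicators of a countable generating algebra. On a cube, a rescaled squared-exponential Gaussian process (GP) is another example. The GP defines the maximum mean discrepancy norm

$$\|\sigma\|_{\mathcal H}=\Big(\sum_i(\sigma\varphi_i)^2\Big)^{1/2}\le\|\sigma\|_1,$$

and $\sigma f_j\sim N(0,\|\sigma\|_{\mathcal H}^2)$.

**Assumption 2.2 (regression oracle).** Let $\mathcal D$ collect the training simulations and the internal randomness of the learner, and be independent of the targets. From $\mathcal D$ and the targets, the learner returns $\hat S=(\hat S_1,\dots,\hat S_m)$ with

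$$\mathbb E\,(\hat S_j(X)-S_j(X))^2\le\xi^2\qquad\text{for every }j.$$

The expectation is over the targets, $\mathcal D$ and $X$.

The fits are *separate* if each $\hat S_j$ is determined by $(f_j,\mathcal D)$. Separate fits may share their training data. We call the unrestricted case *joint*; it includes a multi-output network with shared hidden layers.

Applying a black-box learner to GP draws, under an average-case error bound of this form, is a technique of Wang, Zhou and Zhu [6]. They use the linear span of the fitted functions, and their $m$ grows with the sample size. Here $m$ stays fixed.

## 3 From Regression to Sufficiency

We first take $\xi=0$ and make no assumption on the model. Identify $\pi_X$ with $U=(\pi_X\varphi_i)_i\in\ell^2$, and let $\nu$ be the law of $U$. Define the *posterior dimension*

$$D=\operatorname*{ess\,sup}_{u\sim\nu}d(u),\qquad d(u)=\liminf_{r\to0}\frac{\log\nu(B(u,r))}{\log r}.$$

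**Theorem 3.1 (proof in Appendix B).** *Under Assumption 2.1, the following hold almost surely over the targets.*

1. *If $m>D$, then $S$ is sufficient. If also $I(\theta;X)<\infty$, then $\mathcal L(\hat S^{(n)})\to0$ for every sequence of statistics with $\hat S^{(n)}(X)\to S(X)$ in probability.*
2. *If $m<D$, then $S$ is not sufficient.*

Suppose the posterior is a locally Lipschitz function, in total variation, of some statistic in $\mathbb R^k$. Then $D\le k$ by Lemma A.2, so $k+1$ targets suffice. This holds even when the posteriors span an infinite-dimensional linear space.

## 4 Black-Box Summary Learning

Exactly sufficient statistics of low dimension are rare. We therefore compare $\hat S$ with an approximately sufficient statistic $T$, which the algorithm does not know.

**Assumption 4.1 (regular approximation).** There are probability measures $\{q_t:t\in[0,1]^k\}$ on $\Theta$, a compact set $M\subset(0,1)^k$, and constants $L,a>0$ with the following properties.

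1. The map $t\mapsto q_t$ is continuously differentiable in $\|\cdot\|_1$. For unit vectors $v$, we have $\|\partial_vq_t\|_1\le L$ and $\|\partial_vq_t-\partial_vq_s\|_1\le L|t-s|$.
2. The map is injective, and $\partial_vq_t\ne0$ for all $t$ and unit $v$.
3. $D_{1+a}(q_t\|q_s)\le L|t-s|^2$.
4. Some statistic $T=T(X)\in M$ satisfies $\mathbb E\,\mathrm{KL}(\pi_X\|q_T)\le\varepsilon^2$.

The first three conditions describe a smooth, identifiable family. If $q_T=\pi_T$, the last one says $\mathcal L(T)\le\varepsilon^2$. We assume nothing about the smoothness of $x\mapsto T(x)$ or about the law of $T$ on $M$.

**Example 4.1.** Conditions 1–3 hold for $q_t(d\theta)\propto e^{\langle\lambda(t),\psi(\theta)\rangle}\pi(d\theta)$ when $\psi$ is bounded with nonsingular covariance under the prior $\pi$, and $\lambda$ is a $C^2$ injective immersion. For instance, let $\theta$ be uniform on $[-1,1]^k$, and let $X$ be a Gaussian sample with mean $(\theta_1^2,\dots,\theta_k^2)$ and identity covariance. We can take $T$ to be the clipped and rescaled sample mean. In this model the posterior mean is identically zero.

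**Theoretical Results.** For $m>k$ and $\eta\in(0,1]$, define

$$
r_{\rm joint}(\eta)=\begin{cases}\eta^{\frac{2(m-k)}{m-k+2}},&m\le2k,\\ \eta^2,&m\ge2k+1,\end{cases}
\qquad
r_{\rm sep}(\eta)=\begin{cases}\eta\log^3(2/\eta),&m=k+1,\\ \eta^2\log^4(2/\eta),&m=k+2,\\ \eta^2,&m\ge k+3.\end{cases}
$$

**Theorem 4.1 (proof in Appendix C.3).** *Suppose Assumptions 2.1, 2.2 and 4.1 hold, $m>k$, and $\varepsilon^2+\xi^2\le\eta^2$. With probability at least $1-\delta$ over the targets and $\mathcal D$,*

$$\mathcal L(\hat S)\le C\,r_{\rm joint}(\eta).$$

*If the fits are separate and $k\ge2$, the same holds with $r_{\rm sep}$. The constant $C$ depends only on $m,\delta,M,(\varphi_i)$ and the family $(q_t)$.*

In particular, $k+3$ scalar regressions achieve $\mathcal L(\hat S)\le C(\varepsilon^2+\xi^2)$. They thus compete with any regular $k$-dimensional summary, including one chosen to maximize mutual information. The constant reflects how well the GP distinguishes members of the family, and it can be large.

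The proof studies the random map $F(t)=(q_tf_1,\dots,q_tf_m)$. In Appendix C.1 we define a function $\kappa\ge0$, determined by the targets, such that

$$|F(s)-F(t)|\ge\kappa(t)\,|s-t|\qquad(s,t\in M). \tag{2}$$

Put $\Lambda(w,t)=\min\{1,|w|^2/\kappa(t)^2\}$, with value $1$ if $\kappa(t)=0$. Up to a constant, this bounds the squared error in recovering $t$ from $F(t)+w$.

**Proposition 4.2 (proof in Appendix C.2).** *Under Assumptions 2.1 and 4.1, and for $m>k$, there is an event $\mathcal E$, determined by the targets and of probability at least $1-\delta$, with the following property. Let $T\in M$ be independent of the targets, and let $w\in\mathbb R^m$ be any random vector with $\mathbb Ew_j^2\le\eta^2$ for all $j$. Then*

$$\mathbb E[\mathbf 1_{\mathcal E}\Lambda(w,T)]\le C\,r_{\rm joint}(\eta).$$

*If $k\ge2$ and, for each $j$, the triple $(T,w_j,f_j)$ is independent of $(f_i)_{i\ne j}$, then the bound holds with $r_{\rm sep}$.*

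When $m\le2k$, the image of $F$ may intersect itself, and a joint learner may concentrate its error near the intersections. A separate learner sees only one coordinate of $F$. We show that conditioning on this coordinate changes our bound on the probability of a near-intersection by only a logarithmic factor, uniformly over all locations.

The next result shows that other targets cannot do better.

**Theorem 4.3 (proof in Appendix C.4).** *For every $k\ge1$ there is a model with finite $\Theta$ that satisfies Assumption 4.1 with $\varepsilon=0$ and has the following property. For every $m$ there is $c>0$ such that, for all targets with $\operatorname{Var}f_j(\theta)\le1$ and all $\xi\in(0,1]$:*

1. *If $m\le k$, then $\mathcal L(S)\ge c$.*
2. *If $m>k$, some separate fits with mean squared errors at most $\xi^2$ have $\mathcal L(\hat S)\ge c\,\xi^{\min\{m-k,2\}}$.*
3. *If $k<m\le2k$, some joint fit with mean squared errors at most $\xi^2$ has $\mathcal L(\hat S)\ge c\,\xi^{2(m-k)/(m-k+2)}$.*

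Parts 2 and 3 limit what follows from a bound on regression error; a particular learner may do better. The exponents match Theorem 4.1 except for separate fits with $(k,m)=(1,2)$, where we leave a gap between $\xi$ and $\xi^{2/3}$. The threshold $k+2$ remains exact for $k=1$, since it then equals $2k+1$.

## 5 Results for Approximate Bayesian Computation

Theorem 4.1 concerns the exact posterior given $\hat S$. We now show that the usual nearest-neighbor ABC algorithm [7] recovers the posterior without knowing $T$ or $(q_t)$.

Simulate fresh pairs $(\theta_i,X_i)_{i\le n}$. Given an observation $X$, keep the $K$ pairs whose summaries are closest to $\hat S(X)$, and let $\hat\pi$ be the empirical law of their parameters. To exclude ties, we assume $\hat S(X)$ has a density. This can be arranged by adding arbitrarily small independent noise, regarded as part of $X$.

**Theorem 5.1 (proof in Appendix D).** *Suppose Assumptions 2.1, 2.2 and 4.1 hold, with $m>k\ge3$ and $1\le K\le n/2$. Let $\varepsilon^2+\xi^2+(K/n)^{2/k}\le\eta^2\le1$. With probability at least $1-\delta$ over the targets and $\mathcal D$,*

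$$\mathbb E\big[\|\hat\pi-\pi_X\|_{\mathcal H}^2\,\big|\,f_1,\dots,f_m,\mathcal D\big]\le C\big(r(\eta)+K^{-1}\big).$$

*Here $r=r_{\rm joint}$ in general, and $r=r_{\rm sep}$ for separate fits.*

With $k+3$ separate fits and $K\asymp n^{2/(k+2)}$, the error is $O(\varepsilon^2+\xi^2+n^{-2/(k+2)})$. The last term is the usual nearest-neighbor rate for Lipschitz regression on a known $k$-dimensional statistic. Its exponent does not involve $m$, so using more targets than necessary affects only the constant.

## 6 Related Work

**Learned Summaries.** Hoffmann and Onnela [8] relate the main objectives for choosing summaries. Shalizi [9] proposes matching $2p+1$ random features of the *data* to identify a $p$-dimensional parameter, which is a different goal from sufficiency. Wieck-Sosa and Shalizi [10] use data sketches for neural posterior estimation. In sufficient dimension reduction, Yin and Li [11] regress random ensembles of response transformations to estimate a linear subspace, and Tang and Li [12] study neural ensembles. We are not aware of earlier information-loss rates for a fixed number of model-independent targets, or of matching lower bounds over all targets.

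**Random Embeddings.** The count $2k+1$ is that of Whitney's theorem and its prevalent versions [13]. Our covering of normalized chords is standard in the study of random projections of manifolds [14]. Almost-sure injectivity with $k+1$ measurements is established in [15, 16]. Theorem 3.1 is an analogue for GP functionals, and its converse adapts the potential-theoretic slicing argument in [17, Ch. 10].

The scaling $u^{m-k}$ for the mass of near-intersections was predicted in [18] and studied rigorously in [19]. These works consider observations at a fixed resolution. Regression errors are controlled only in mean square and depend on the random map, which is the source of the two different columns in our table.

## Appendix A: Background and Technical Lemmas

Let $\Gamma_j=\sum_i|\gamma_{ji}|\,\|\varphi_i\|_\infty$. Then $\|f_j\|_\infty\le\Gamma_j$ and $\mathbb E\Gamma_j\le1$. For a fixed nonzero $\sigma$, the Gaussian density bound gives

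$$\mathbb P(|\sigma f_j|\le u)\le u/\|\sigma\|_{\mathcal H}. \tag{3}$$

We also use Pinsker's inequality, $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.

**Lemma A.1.** *For any probability kernel $z\mapsto R_z$, we have $\mathcal L(Z)\le\mathbb E\,\mathrm{KL}(\pi_X\|R_Z)$. For probability measures $P,Q,R$,*

$$\mathrm{KL}(P\|R)\le(1+1/a)\,\mathrm{KL}(P\|Q)+D_{1+a}(Q\|R).$$

*Proof.* By the chain rule, the two sides of the first inequality differ by $\mathbb E\,\mathrm{KL}(\pi_Z\|R_Z)$. For the second, assume the right side is finite. The Donsker–Varadhan inequality gives $a\,\mathbb E_P\log(dQ/dR)\le\mathrm{KL}(P\|Q)+aD_{1+a}(Q\|R)$. Divide by $a$ and add $\mathrm{KL}(P\|Q)$. ∎

**Lemma A.2 (differentiation of measures, [17, Thm. 2.12]).** *Let $\lambda'\le\lambda$ be finite Borel measures on $\mathbb R^m$. For $\lambda$-a.e. $y$,*

$$\lim_{h\to0}\frac{\lambda'(B(y,h))}{\lambda(B(y,h))}=\frac{d\lambda'}{d\lambda}(y),\qquad\liminf_{h\to0}h^{-m}\lambda(B(y,h))>0.$$

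**Lemma A.3 (Stone).** *Let $Y_0,\dots,Y_n$ be i.i.d., and let $Z(Y_0)\in\mathbb R^d$ have a density. Let $\mathcal N$ index the $K$ nearest neighbors of $Z(Y_0)$ among $Z(Y_1),\dots,Z(Y_n)$. For measurable $h\ge0$,*

$$\mathbb E\,\frac1K\sum_{i\in\mathcal N}h(Y_i)\le C_d\,\mathbb Eh(Y_0).$$

*Proof.* In the absence of ties, a point is among the $K$ nearest neighbors of at most $C_dK$ other points [20, Ch. 6]. Average over the choice of the distinguished index and use exchangeability. ∎

## Appendix B: Deferred Proofs: Exact Sufficiency

We prove Theorem 3.1. The law $\nu$ is carried by the compact set $\mathcal C=\{u:|u_i|\le\|\varphi_i\|_\infty\text{ for all }i\}\subset\ell^2$. The map $G:\mathcal C\to\mathbb R^m$ given by $(Gu)_j=\sum_i\gamma_{ji}u_i$ is almost surely continuous, and $S=GU$.

For fixed $G$, let $\nu_y$ be the law of $U$ given $GU=y$. Since the $\varphi_i$ determine measures, $S$ is sufficient exactly when $\nu_{Gu}=\delta_u$ for $\nu$-a.e. $u$.

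Fix a countable base $\mathcal A$ of open balls in $\ell^2$. For $u\in\operatorname{supp}\nu$ and $A\in\mathcal A$, set

$$R_h(u,A)=\frac{\nu\{v\in A:|Gv-Gu|\le h\}}{\nu\{v:|Gv-Gu|\le h\}}.$$

By Lemma A.2, for each continuous $G$ and $\nu$-a.e. $u$,

$$\lim_{h\to0}R_h(u,A)=\nu_{Gu}(A)\qquad\text{for all }A\in\mathcal A. \tag{4}$$

**The case $m>D$.** Fix $u$ with $d(u)<m$. There are radii $r_n\to0$ such that $p_n=\nu(B(u,r_n))$ satisfies $p_n/r_n^m\to\infty$. Choose rationals $h_n\to0$ with $h_n/r_n\to\infty$ and $h_n^m/p_n\to0$.

Let $A\in\mathcal A$ have distance $\rho>0$ from $u$. By (3), the numerator of $R_{h_n}(u,A)$ has expectation at most $(h_n/\rho)^m=o(p_n)$. By Chebyshev's inequality,

$$\mathbb E\,\nu\{v\in B(u,r_n):|Gv-Gu|>h_n\}\le p_n\,mr_n^2/h_n^2=o(p_n).$$

Thus the denominator is at least $p_n/2$ with probability tending to one, and $R_{h_n}(u,A)\to0$ in probability. In particular, the lower limit of $R_h(u,A)$ along rational $h$ is almost surely zero.

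By Fubini's theorem and (4), for almost every $G$ and $\nu$-a.e. $u$, the measure $\nu_{Gu}$ vanishes on every $A\in\mathcal A$ at positive distance from $u$. Hence $\nu_{Gu}=\delta_u$.

If $\hat S^{(n)}\to S$ in probability, then $(\theta,\hat S^{(n)})\to(\theta,S)$ in law. Mutual information is weakly lower semicontinuous, so $\liminf I(\theta;\hat S^{(n)})\ge I(\theta;S)=I(\theta;X)$. Therefore $\mathcal L(\hat S^{(n)})=I(\theta;X)-I(\theta;\hat S^{(n)})\to0$.

**The case $m<D$.** The set $E=\{u:d(u)>m\}$ has positive measure. For $u\in E$, summing over dyadic shells shows that $\int\|u-v\|^{-m}\nu(dv)<\infty$. Define, along $h=1/n$,

$$Y_\rho(u)=\liminf_{h\to0}h^{-m}\,\nu\{v\in B(u,\rho):|Gv-Gu|\le h\}.$$

Fatou's lemma and (3) give $\mathbb EY_\rho(u)\le\int_{B(u,\rho)}\|u-v\|^{-m}\nu(dv)$, which tends to zero with $\rho$. Since $Y_\rho$ is monotone in $\rho$, for almost every $G$ we have $Y_\rho(u)\to0$ for $\nu$-a.e. $u\in E$.

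Suppose such a $G$ gave a sufficient statistic. For each $\rho$, choose $A\in\mathcal A$ with $u\in A\subset B(u,\rho)$. The limit in (4) is then one, so for $\nu$-a.e. $u$,

$$Y_\rho(u)\ge\liminf_{h\to0}h^{-m}\,\nu\{v:|Gv-Gu|\le h\}.$$

The right side does not depend on $\rho$, and is positive for $\nu$-a.e. $u$ by Lemma A.2. This is a contradiction. ∎

## Appendix C: Deferred Proofs: Summary Learning

### C.1 Notations and Preliminary Observations

For $t\in[0,1]^k$, $r\ge0$ and unit $v$ with $t+rv\in[0,1]^k$, define the normalized chord

$$\sigma(t,r,v)=\int_0^1\partial_vq_{t+\tau rv}\,d\tau.$$

It equals $(q_{t+rv}-q_t)/r$ for $r>0$, and $\partial_vq_t$ for $r=0$. By Assumption 4.1, it is Lipschitz in $(t,r,v)$ with respect to $\|\cdot\|_1$, and it never vanishes. Its domain is compact, so Assumption 2.1 gives

$$\|\sigma(t,r,v)\|_{\mathcal H}\ge c_0>0. \tag{5}$$

For $t\in M$, let $P_t=\{(r,v):r\ge0,\ |v|=1,\ t+rv\in M\}$ and

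$$\kappa(t)=\min_{(r,v)\in P_t}\big|(\sigma(t,r,v)f_j)_{j\le m}\big|.$$

This function satisfies (2).

Let $b=4m/\delta$ and $\mathcal B=\{\max_j\Gamma_j\le b\}$, so that $\mathbb P(\mathcal B)\ge1-\delta/4$. When $\Gamma_j\le b$, the function $\sigma(\cdot)f_j$ is $C$-Lipschitz. On $\mathcal B$, so is $F$.

**Lemma C.1.** *For $t\in M$ and $u\in(0,1]$,*

$$\mathbb P(\mathcal B,\ \kappa(t)\le u)\le Cu^{m-k},\qquad\mathbb P\Big(\mathcal B,\ \inf_M\kappa\le u\Big)\le Cu^{m-2k}.$$

*Proof.* The set $P_t\subset[0,\sqrt k]\times\mathbb S^{k-1}$ contains a $u$-net of size at most $Cu^{-k}$. On $\mathcal B\cap\{\kappa(t)\le u\}$, some net point has $|\sigma f_j|\le Cu$ for every $j$. By (3) and (5), each net point does so with probability at most $Cu^m$. A union bound proves the first claim. For the second, use a net of size at most $Cu^{-2k}$ for the triples $(t,r,v)$. ∎

The next lemma controls the chords on which a single target is small. It must hold for all $t$ at once, because the learner can choose where to err after seeing that target.

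**Lemma C.2.** *Let $k\ge2$. For each $j$ there is an event $\mathcal G_j$, determined by the coefficients of $f_j$ and of probability at least $1-\delta/(2m)$, on which the following holds. For all $t\in M$ and $u\in(0,1]$, the set*

$$Z_j(t,u)=\{(r,v)\in P_t:|\sigma(t,r,v)f_j|\le u\}$$

*contains a $u$-net of size at most $Cu^{-(k-1)}\log^3(2/u)$.*

*Proof.* Write $g(s)=q_sf_j$ and $H=Lb$. When $\Gamma_j\le b$, the gradient $\nabla g$ is $H$-Lipschitz.

*Step 1: few cubes have a small gradient.* Call a dyadic subcube of $[0,1]^k$ with side $\ell$ *flat* if $\|\nabla g\|_\infty\le2H\sqrt k\,\ell$ at its center. Let $n_i$ count the flat cubes of side $2^{-i}$.

By (5) with $r=0$, the Gaussian vector $\nabla g(s)$ has covariance at least $c_0^2I$. A cube of side $\ell$ is therefore flat with probability at most $C\ell^k$, and $\mathbb En_i\le C$. Define

$$\mathcal G_j=\{\Gamma_j\le b\}\cap\Big\{\sum_{i\ge0}\frac{n_i}{(i+1)^2}\le C'\Big\}.$$

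Markov's inequality gives the required probability for a large enough $C'$. We work on $\mathcal G_j$ from now on.

Starting from $[0,1]^k$, subdivide flat cubes until reaching depth $\lceil\log_2(1/u)\rceil$. The resulting partition has at most $C\log^2(2/u)$ cubes. Each is of one of two types:

- It has side at most $u$.
- It has side $\ell$ and is not flat. Then some partial derivative of $g$ has constant sign and magnitude at least $H\ell$ throughout the cube.

*Step 2: level sets have small volume.* Fix a constant $C_1$. For $R\ge u$, let

$$Y_R=\{s\in[0,1]^k:|s-t|\le R,\ |g(s)-g(t)|\le C_1uR\}.$$

A cube of the first type has volume at most $u^k\le uR^{k-1}$. In a cube of the second type, integrate first along the coordinate in which $g$ is monotone. The intersection with $Y_R$ has volume at most

$$\min\{\ell,2R\}^{k-1}\,\frac{2C_1uR}{H\ell}\le CuR^{k-1}.$$

Here we used $\min\{\ell,2R\}^{k-1}\le\ell(2R)^{k-2}$, which needs $k\ge2$. Summing over the partition,

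$$\operatorname{vol}(Y_R)\le CuR^{k-1}\log^2(2/u). \tag{6}$$

*Step 3: from volume to a net.* Let $\omega$ be the product of Lebesgue measure on $[0,\infty)$ and surface measure on $\mathbb S^{k-1}$. Consider

$$Z^+=\{(r,v):t+rv\in[0,1]^k,\ |\sigma(t,r,v)f_j|\le C_1u\}.$$

Its part with $r\le u$ has measure at most $Cu$. The map $(r,v)\mapsto t+rv$ sends its part with $R/2<r\le R$ into $Y_R$, with Jacobian at least $(R/2)^{k-1}$. Applying (6) to the $O(\log(2/u))$ shells $R=2u,4u,\dots$ gives

$$\omega(Z^+)\le Cu\log^3(2/u).$$

Take a maximal $u$-separated subset of $Z_j(t,u)$; it is a $u$-net. The open balls of radius $u/2$ around its points, taken in $[0,\infty)\times\mathbb S^{k-1}$, are disjoint and have measure at least $cu^k$ each.

Since $M$ has positive distance from the boundary of the cube and $\sigma(\cdot)f_j$ is Lipschitz, these balls lie in $Z^+$ when $C_1$ is large and $u$ is below a fixed constant. Comparing measures proves the claim for such $u$. For larger $u$ it follows by increasing $C$. ∎

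### C.2 Proof for Proposition 4.2

If $m>2k$, use Lemma C.1 to choose a constant $u_0>0$ with $\mathbb P(\mathcal B,\inf\kappa\le u_0)\le\delta/4$. Let $\mathcal E$ be the intersection of $\mathcal B$, of all $\mathcal G_j$ when $k\ge2$, and of $\{\inf\kappa>u_0\}$ when $m>2k$. Then $\mathbb P(\mathcal E)\ge1-\delta$.

**Joint errors.** If $m>2k$, then $\Lambda(w,T)\le|w|^2/u_0^2$ on $\mathcal E$, which suffices. Otherwise, use $\Lambda(w,T)\le\mathbf 1\{\kappa(T)\le u\}+|w|^2/u^2$. Since $T$ is independent of the targets, Lemma C.1 gives

$$\mathbb E[\mathbf 1_{\mathcal E}\Lambda(w,T)]\le Cu^{m-k}+m\eta^2/u^2.$$

Take $u=\eta^{2/(m-k+2)}$.

**Separate errors.** We identify each target with its coefficient sequence. Since $\Lambda(w,T)\le\sum_j\Lambda(w_j,T)$, it suffices to treat one $j$. Condition on $(T,w_j,f_j)$, and suppose $\mathcal G_j$ holds.

If $\kappa(T)\le u$, the minimizing chord lies in $Z_j(T,u)$. It is therefore within distance $u$ of the net from Lemma C.2, which is fixed by the conditioning. On $\mathcal B$, the nearby net point satisfies $|\sigma f_i|\le Cu$ for all $i\ne j$. These $m-1$ targets retain their original independent laws. By (3), (5) and a union bound,

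$$\mathbb P(\mathcal E,\ \kappa(T)\le u\mid T,w_j,f_j)\le Cu^{m-k}\log^3(2/u). \tag{7}$$

Let $z=\min\{1,\max\{|w_j|,\eta\}\}$. Splitting dyadically according to the value of $\kappa(T)$,

$$\Lambda(w_j,T)\le4z^2+4\sum_{u\in\{z,2z,4z,\dots\},\ u\le1}\frac{z^2}{u^2}\,\mathbf 1\{\kappa(T)\le u\}.$$

By (7), the conditional expectation of $\mathbf 1_{\mathcal E}\Lambda(w_j,T)$ is at most

$$Cz^2\Big(1+\sum_uu^{m-k-2}\log^3(2/u)\Big)\le C\begin{cases}z\log^3(2/\eta),&m=k+1,\\ z^2\log^4(2/\eta),&m=k+2,\\ z^2,&m\ge k+3.\end{cases}$$

Finally, $\mathbb Ez^2\le2\eta^2$, and hence $\mathbb Ez\le\sqrt2\,\eta$. ∎

### C.3 Proof for Theorem 4.1

Let $e(X)=\hat S(X)-F(T)$. Its coordinates are

$$e_j(X)=(\hat S_j-S_j)(X)+(\pi_X-q_T)f_j.$$

By Pinsker's inequality, the second term has second moment $\mathbb E\|\pi_X-q_T\|_{\mathcal H}^2\le2\varepsilon^2$. Thus

$$\mathbb Ee_j(X)^2\le2\xi^2+4\varepsilon^2\le4\eta^2. \tag{8}$$

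For separate fits, $e_j(X)$ is determined by $(X,\mathcal D,f_j)$. So Proposition 4.2 applies to $w=e(X)/2$, with the appropriate rate $r$.

For fixed targets, let $\hat t(y)$ be the lexicographically first minimizer of $|F(s)-y|$ over $s\in M$. Then $|F(\hat t(\hat S))-F(T)|\le2|e(X)|$. By (2) and the boundedness of $M$,

$$|\hat t(\hat S)-T|^2\le C\Lambda(e(X),T).$$

Apply Lemma A.1 with the kernel $y\mapsto q_{\hat t(y)}$ and the intermediate measure $q_T$. This gives

$$\mathcal L(\hat S)\le(1+1/a)\varepsilon^2+L\,\mathbb E_X|\hat t(\hat S)-T|^2.$$

Since $\varepsilon^2\le\eta^2\le Cr(\eta)$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(\hat S)]\le Cr(\eta)$. Use Proposition 4.2 with $\delta/2$ and apply Markov's inequality. ∎

### C.4 Proof for Theorem 4.3

**The model.** Let $\mathsf e_1,\dots,\mathsf e_{2k+1}$ be the standard basis of $\mathbb R^{2k+1}$. For each pair $\alpha=(m,i_0)$ with $k\le m\le2k$ and $1\le i_0\le m+1$, list the other elements of $\{1,\dots,m+1\}$ as $i_1,\dots,i_m$. Define two affine $k$-cubes by

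$$A_\alpha(z)=b_\alpha+\mathsf e_{i_0}+\sum_{l=1}^kz_l\mathsf e_{i_l},\qquad A'_\alpha(z')=b_\alpha+\sum_{l=m-k+1}^mz'_l\mathsf e_{i_l},$$

with all $z_l,z'_l\in[-2,2]$. The two cubes differ in coordinate $i_0$, so they are disjoint. Choose the translations $b_\alpha$ so that all the cubes are disjoint.

Inside $M=[1/4,3/4]^k$, place disjoint closed cubes of equal size, one for each $A_\alpha$ and each $A'_\alpha$. We call them *cells*. Let $\Psi:\mathbb R^k\to\mathbb R^{2k+1}$ be a smooth map that agrees, near each cell, with the corresponding affine map after rescaling the cell to $[-2,2]^k$. Let $\chi\ge0$ be a smooth function vanishing exactly on the cells. Set

$$\Phi(t)=(\Psi(t),\ \chi(t),\ \chi(t)\,t)\in\mathbb R^N,\qquad N=3k+2.$$

The map $\Phi$ is an injective immersion. On the cells this is true of $\Psi$. Off the cells, $t$ is a smooth function of the last $k+1$ coordinates. The coordinate $\chi$ distinguishes the two cases. By compactness, $\Phi$ is bi-Lipschitz on $[0,1]^k$.

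Choose $\beta>0$ with $|\beta\Phi_i|\le1/2$ on $[0,1]^k$. On $\Theta=\{1,\dots,N\}\times\{\pm\}$, put

$$q_t(i,\pm)=\frac{1\pm\beta\Phi_i(t)}{2N}.$$

Let $T$ be uniform on $M$, and let $V_1,V_2,\dots$ be independent of it and i.i.d. uniform on $[-1,1]$. Set $X=(T,V_1,V_2,\dots)$ and $\theta\mid X\sim q_T$. Assumption 4.1 holds with $a=1$ and $\varepsilon=0$.

Every parameter value has prior mass at least $1/(4N)$. Targets of variance at most one therefore have bounded oscillation, and $S$ is an affine function of $\Phi(T)$ with linear coefficients bounded by $C$. On the cells, $S=s_0+W\Psi(T)$ for an $m\times(2k+1)$ matrix $W$ with bounded entries.

**A coupling bound.** Suppose a measure $\mu$ on pairs $(x,x')$ has both marginals dominated by the law of $X$, and $\hat S(x)=\hat S(x')$ holds $\mu$-a.e. The triangle inequality and Pinsker's inequality give

$$\int\|\pi_x-\pi_{x'}\|_1^2\,d\mu\le4\,\mathbb E\|\pi_X-\pi_{\hat S}\|_1^2\le8\,\mathcal L(\hat S). \tag{9}$$

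**Pairs with close summaries.** Let $k\le m\le2k$. The first $m+1$ columns of $W$ are linearly dependent. Normalizing a dependence by its largest coefficient gives a vector

$$v=\mathsf e_{i_0}+\sum_{l=1}^mv_l\mathsf e_{i_l},\qquad|v_l|\le1,\qquad Wv=0.$$

Take $\alpha=(m,i_0)$ and $h\in(0,1]$. For $y\in[0,h]^{m-k}\times[0,1]^{2k-m}$, set

$$z_l=v_l+y_l\ \ (l\le k),\qquad z'_l=y_l\ \ (m-k<l\le k),\qquad z'_{k+l}=y_l-v_{k+l}\ \ (l\le m-k).$$

All these coordinates lie in $[-2,2]$, and

$$A_\alpha(z)-A'_\alpha(z')=v+\sum_{l\le m-k}y_l(\mathsf e_{i_l}-\mathsf e_{i_{k+l}}).$$

The maps $y\mapsto z$ and $y\mapsto z'$ preserve volume. They therefore define a measure-preserving bijection $t\mapsto t'$ between two disjoint subsets of $M$, each of probability $c_1h^{m-k}$, where $c_1$ depends only on $k$. Paired points satisfy

$$\|q_t-q_{t'}\|_1\ge c,\qquad\|S(t)-S(t')\|_\infty\le C(m-k)h. \tag{10}$$

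The first inequality holds because coordinate $i_0$ of $\Psi$ differs by one.

**Part 1.** Add zero targets, if needed, to reach $m=k$. Paired points then have equal summaries and constant total mass. Apply (9).

**Part 3.** Set $\hat S(t)=S(t')$ on the first of the two sets, and $\hat S=S$ elsewhere. Each coordinate has mean squared error at most $Ch^{m-k+2}$, which is at most $\xi^2$ for $h=c\,\xi^{2/(m-k+2)}$. By (9) and (10), $\mathcal L(\hat S)\ge ch^{m-k}$.

**Part 2.** Set $\hat S_j=S_j+\xi V_j$. These are separate fits with mean squared error $\xi^2/3$. If $\|S(t)-S(t')\|_\infty\le\xi$, the conditional laws of $\hat S$ given $T=t$ and $T=t'$ have common mass at least $2^{-m}$. A pairing of such points thus yields a coupling for (9), at the cost of a factor $2^{-m}$ in mass.

For $m=k+1$, use (10) with $h=c\xi$ to get $\mathcal L(\hat S)\ge c\xi$. For any $m$, pair $t$ with $t+(c\xi,0,\dots,0)$ whenever both lie in $M$. For small $c$, these pairs have mass at least $1/2$ and their summaries differ by at most $\xi$. Their posteriors differ by at least $c'\xi$, because $\Phi$ is bi-Lipschitz. Hence $\mathcal L(\hat S)\ge c\xi^2$. ∎

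## Appendix D: Deferred Proofs: Approximate Bayesian Computation

We prove Theorem 5.1. Write $X_0=X$ and $T_i=T(X_i)$, and let $e$ be as in Appendix C.3. Let $\mathcal N$ index the accepted simulations, and set $\rho=\max_{i\in\mathcal N}|\hat S(X_i)-\hat S(X_0)|$. Whenever we apply Lemma A.3, we first condition on the targets and $\mathcal D$.

**Step 1: reduction to the acceptance radius.** Given the $X_i$, the parameters $\theta_i$ are independent with laws $\pi_{X_i}$, and $\|\delta_\theta\|_{\mathcal H}\le1$. Their conditional variance thus contributes at most $1/K$. For the bias, use

$$\|\pi_{X_i}-\pi_{X_0}\|_{\mathcal H}\le\|\pi_{X_i}-q_{T_i}\|_1+L|T_i-T_0|+\|q_{T_0}-\pi_{X_0}\|_1.$$

Jensen's inequality, Pinsker's inequality and Lemma A.3 give

$$\mathbb E[\mathbf 1_{\mathcal E}\|\hat\pi-\pi_X\|_{\mathcal H}^2]\le\frac1K+C\varepsilon^2+C\,\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}K\sum_{i\in\mathcal N}|T_i-T_0|^2\Big]. \tag{11}$$

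For $i\in\mathcal N$, applying (2) at both endpoints gives

$$\max\{\kappa(T_0),\kappa(T_i)\}\,|T_i-T_0|\le|e(X_0)|+|e(X_i)|+\rho.$$

Consequently,

$$|T_i-T_0|^2\le C\big(\Lambda(e(X_0),T_0)+\Lambda(e(X_i),T_i)+\Lambda(\rho,T_0)\big).$$

By (8), Proposition 4.2 and Lemma A.3, the first two terms contribute at most $Cr(\eta)$ to (11).

**Step 2: bounding the radius.** For the analysis only, perturb each $T_i$ by independent noise uniform on a ball of radius $1/n$. Let $\mathcal N'$ index the $2K$ nearest neighbors of the perturbed $T_0$, and let $\rho'$ be the distance to the farthest of them. Neither depends on the targets.

For $s$ up to a constant, partition the range of the perturbed points into $Cs^{-k}$ sets of diameter at most $s$. If $\rho'>s$, the point with index zero lies in a set containing at most $2K$ of the $n+1$ points. Exchangeability gives $\mathbb P(\rho'>s)\le CKs^{-k}/n$. Since $k\ge3$, integration yields $\mathbb E\rho'^2\le C(K/n)^{2/k}$.

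Define $w_j\ge0$ by

$$w_j^2=e_j(X_0)^2+\frac1{2K}\sum_{i\in\mathcal N'}e_j(X_i)^2+(\rho'+2/n)^2.$$

By (8) and Lemma A.3, $\mathbb Ew_j^2\le C\eta^2$. For separate fits, $w_j$ involves no target other than $f_j$.

At least $K$ indices in $\mathcal N'$ have $|e(X_i)|^2$ at most twice its average over $\mathcal N'$. On $\mathcal E$ the map $F$ is $C$-Lipschitz, so each of these indices satisfies $|\hat S(X_i)-\hat S(X_0)|\le C|w|$. Hence $\rho\le C|w|$ on $\mathcal E$.

Proposition 4.2, applied to a constant multiple of $w$, now gives $\mathbb E[\mathbf 1_{\mathcal E}\Lambda(\rho,T_0)]\le Cr(\eta)$. Substitute this into (11), and apply Markov's inequality as in Appendix C.3. ∎
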